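\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Sparsistency of Vector-Space Markov Random Fields\\ without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sparsistency theorem that holds for every pairwise vector-space Markov random field (VS-MRF). It needs no incoherence, eigenvalue, tail or smoothness condition, and no upper bound on the parameters. With $p$ nodes, degree $d$, sufficient statistics of dimension $m$ and edges of strength at least $\tau$, the graph is recovered from
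\[
O\Big(\frac{m^2+\log p}{\tau^2}+\frac{d\,(m^2\log(2dm)+\log p)}{\tau}\Big)
\]
samples. The strength $\tau$ extends partial correlation to arbitrary exponential families. The degree does not multiply $\tau^{-2}$, and for sufficiently weak edges the bound improves to $O((m\sqrt{\log p}+\log p)/\tau^2)$. At any sample size, with high probability, no false edge is reported. For this combined guarantee we give lower bounds that match up to constants for each fixed $m\ge2$, and uniformly in $m$ when the edges are sufficiently weak. The estimator uses exhaustive search.
\end{abstract}

\section{Introduction}

Markov random fields with exponential family node-conditionals are a standard model for heterogeneous data. For scalar sufficient statistics, their graphs can be learned by penalized node-wise likelihood \cite{yang15,cws15}. Tansey, Madrid Padilla, Suggala and Ravikumar \cite{tansey15} introduced VS-MRFs, in which the sufficient statistics are vectors, and gave a sparsistency theorem for the sparse group lasso. That theorem rests on five regularity assumptions. One of them requires sub-Gaussian sufficient statistics, which excludes the gamma, Dirichlet and unknown-variance Gaussian nodes that motivate the model.

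Later work has relaxed such assumptions for particular classes. Incoherence is unnecessary for discrete models \cite{wu19} and for continuous models on bounded domains \cite{shah21}, at a cost exponential in the total interaction at a node. For unbounded scalar nodes it can be replaced by sparse eigenvalue and tail conditions \cite{ynl18}. Score matching handles polynomial families under parameter and tail bounds \cite{smedira26}, and function-valued nodes under an incoherence condition \cite{li26}.

Two lines of work are closest to ours. Misra, Vuffray and Lokhov \cite{misra20} recover any Gaussian graph from $O(d\kappa^{-2}\log p)$ samples by exhaustive search, where $\kappa$ is the smallest nonzero absolute partial correlation. Baraud and Chen \cite{bc20} and Chen \cite{chen22} estimate regressions in one-parameter exponential families in Hellinger distance, for any design. Applied node by node, their bounds resolve effects of size about $\sqrt{d\log(pn)/n}$ when $m=1$.

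In this paper we treat all finite-dimensional exponential families at once, and we detect edges below this estimation scale. We compare each observed pair $(X_r,X_t)$ with a pair simulated from fitted conditionals, and test whether the outer product of the differences is symmetrically distributed. Errors in the fit affect this symmetry only at second order. The statement holds in total variation, so it requires neither moments nor derivatives of a log-partition function.

Several ingredients are borrowed. Exchanging a coordinate between two observations is the device behind the pairwise likelihood \cite{liang00,ynl18}. Tests whose bias is a product of two regression errors appear in \cite{shahpeters20}. Our preliminary fit combines sample compression \cite{lw86,calafiore06,ashtiani20} with a variant of the bounded likelihood ratio tests of \cite{bb18}.

We recall the model in Section~\ref{sec:background} and define edge strength in Section~\ref{sec:strength}. Section~\ref{sec:learning} gives the estimator and its guarantee, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

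\section{Background: Vector-Space MRFs}\label{sec:background}

Each node $r\in V=\{1,\dots,p\}$ has a standard Borel sample space, a $\sigma$-finite base measure $\lambda_r$, and a sufficient statistic $B_r$ with values in $\R^{m_r}$, where $m_r\le m$. As in \cite{tansey15}, these families are known and minimal: no nontrivial linear combination of the coordinates of $B_r$ is $\lambda_r$-almost everywhere constant. A pairwise VS-MRF is a law $P$ with density
\begin{equation}\label{eq:joint}
\exp\Big\{\sum_r\ip{\theta^*_r}{B_r(x_r)}+\sum_{r<t}\ip{B_r(x_r)}{\theta^*_{rt}B_t(x_t)}-A(\theta^*)\Big\}
\end{equation}
with respect to $\bigotimes_r\lambda_r$. We put $\theta^*_{tr}=\theta_{rt}^{*\top}$. The edge set is $E=\{\{r,t\}:\theta^*_{rt}\ne0\}$, and $N(r)$ is the neighborhood of $r$. Norms and inner products of matrices are Frobenius unless marked otherwise.

The conditional density of $X_r$ belongs to the family
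\begin{equation}\label{eq:cond}
p_\theta(x_r\mid x_{-r})=\exp\{\ip{B_r(x_r)}{\eta}-A_r(\eta)\},\qquad
\eta=\theta_r+\sum_{t\ne r}\theta_{rt}B_t(x_t).
\end{equation}
The log-partition function $A_r:\R^{m_r}\to(-\infty,\infty]$ is convex and lower semicontinuous, by H\"older's inequality and Fatou's lemma. Where it is infinite, $p_\theta=0$.

Theorem 2 of \cite{tansey15} assumes a lower eigenvalue bound and incoherence for the sample Fisher information, an upper eigenvalue bound for the statistics, and derivative bounds for the joint and conditional log-partition functions. Suppose that all these bounds are constants and that all $m_r$ equal $m$. With $\theta_{\min}=\min_E\|\theta^*_{rt}\|$, the theorem then requires
\begin{equation}\label{eq:old}
n\gtrsim \frac{m^2\log(pm^2)}{\theta_{\min}^2}+m^8d^2\log^2(\max\{n,p\})\log(pm^2).
\end{equation}
Its Assumption 4 forces $\E\exp(cB_{ri}^2)<\infty$ for some $c>0$. This fails for the statistic $x^2$ of a Gaussian node and for the logarithmic statistics of gamma and Dirichlet nodes.

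\section{Edge Strength in the Vector-space Case}\label{sec:strength}

The norm of $\theta^*_{rt}$ changes when $B_r$ is rescaled, so it cannot measure the signal by itself. We measure the interaction against the fluctuations of the two nodes.

Fix $r\ne t$. Let $Z$ collect the other $p-2$ variables, and let $P_z$ be the law of $(X_r,X_t)$ given $Z=z$. For $u=(x_r,x_t)$ and $u'=(x'_r,x'_t)$, set
\[
W(u,u')=\big(B_r(x_r)-B_r(x_r')\big)\big(B_t(x_t)-B_t(x_t')\big)^\top .
\]
Draw $Z$, then draw $u,u'$ independently from $P_Z$, and write $W=W(u,u')$. The \emph{strength} of the pair is
\begin{equation}\label{eq:tau}
\tau_{rt}=\E\min\{1,|\ip{\theta^*_{rt}}{W}|\}.
\end{equation}
The variable $\ip{\theta^*_{rt}}{W}$ is a conditional log odds ratio. Hence $\tau_{rt}$ depends only on $P$ and not on its parametrization. For scalar Gaussian models it is within constant factors of the absolute partial correlation. The next proposition relates it to $\|\theta^*_{rt}\|$.

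\begin{proposition}\label{prop:strength}
Let $s_{rt}=\min_{\|U\|=1}\E\min\{1,|\ip UW|\}$.
\begin{enumerate}
\item[(a)] In every VS-MRF, $s_{rt}>0$ and $\tau_{rt}\ge s_{rt}\min\{1,\|\theta^*_{rt}\|\}$.
\item[(b)] If $\E\ip UW^2\ge\sigma^2$ and $\E\ip UW^4\le K(\E\ip UW^2)^2<\infty$ for all unit $U$, then $s_{rt}\ge\min\{1,\sigma\}/(4K)$.
\item[(c)] Suppose that, with probability at least $1/2$, the two node parameters and the interaction parameter of $P_Z$ have norm at most $R$, and its log-partition function is at most $R$. Then $s_{rt}$ is at least a positive constant depending only on $R$ and the two node families.
\end{enumerate}
\end{proposition}

Part (c) applies to gamma, Dirichlet, Gaussian and point-inflated nodes alike, and its constant does not involve $p$ or $d$.

\section{Learning VS-MRFs}\label{sec:learning}

We observe three independent batches of $n\ge3$ independent samples from $P$. Given a degree bound $d\ge1$ and $\delta\in(0,1/2]$, put
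\[
L=\log(p/\delta),\qquad D=d(m^2\log n+\log p)+L,\qquad \xi=m\sqrt L+L .
\]
Note that $\xi\le2D$. The procedure uses universal constants $c_0,C_1,C_2,C_3$, which are fixed in Appendix~\ref{app:upper}. Arbitrary choices are made by fixed measurable rules. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\subsection{Estimation Procedure}

\paragraph{Listing candidates (first batch).}
Fix a node $r$ and a set $S\subseteq V\setminus\{r\}$ with $|S|\le d$. Let $\Theta_S$ be the space of parameters in \eqref{eq:cond} with $\theta_{rt}=0$ for $t\notin S$. Its dimension $k$ is at most $2dm^2$. Write $\ell_i(\theta)=\log p_\theta(X_r^{(i)}\mid X^{(i)}_{-r})$, and let $\bar\theta$ minimize the integer-valued function
\[
\Gamma(\theta)=\max_{\theta'\in\Theta_S}\#\{i:\ell_i(\theta')>\ell_i(\theta)+\log(2n)\},\qquad\theta\in\Theta_S .
\]
Consider every $I\subseteq[n]$ with $|I|\le k$, and every choice of numbers $a_i\in n^{-1}\mathbb Z$, $i\in I$, with $|a_i-\ell_i(\bar\theta)|\le\log(2n)+1$. If the closed convex set
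\[
\{\theta\in\Theta_S:\ell_i(\theta)\ge a_i\text{ for all }i\in I\}
\]
is nonempty, its point of least norm is a \emph{candidate} for $r$. Over all $S$, there are at most $p^dn^{Cdm^2}\le e^{CD}$ candidates.

We identify a candidate $\theta$ with the conditional density $q$ that equals $p_\theta$ where $A_r(\eta)<\infty$, and equals a fixed positive density elsewhere. It \emph{ignores} $t$ if $\theta_{rt}=0$.

\paragraph{Screening (second batch).}
For two candidates for $r$, let
\[
T(q,q')=\sum_{i=1}^n\frac{q'-q}{q'+q}\big(X_r^{(i)}\mid X_{-r}^{(i)}\big).
\]
The candidate $q$ \emph{survives} if $T(q,q')\le C_1D$ for every candidate $q'$.

\paragraph{Testing a pair (third batch).}
If no survivor for $r$ ignores $t$, or no survivor for $t$ ignores $r$, put $\{r,t\}$ in $\widehat E$. Otherwise choose such survivors $q_r$ and $q_t$, and let $Q_z=q_r(\cdot\mid z)\otimes q_t(\cdot\mid z)$. Write the $i$th sample as $(u_i,Z_i)$. Draw $\tilde u_i\sim Q_{Z_i}$ independently, and form $W_i=W(u_i,\tilde u_i)$, regarded as a vector in $\R^{m_rm_t}$. The first statistic is an analogue of Kendall's rank correlation:
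\[
T_1=\max_U\sum_{i=1}^n\sign\ip U{W_i}.
\]

The second statistic uses the reweighting theorem of Cohen et al.\ \cite[Theorem 2]{cohen15}: for any $n\times k$ matrix and $\beta>0$, the rows can be multiplied by weights $v_i\in[0,1]$, at most $k/\beta$ of which differ from $1$, so that the orthogonal projector onto the resulting column space has all diagonal entries at most $\beta$. We apply it to the rows $W_i$ with $\beta=c_0\xi/D^2$. The diagonal entries do not depend on the signs of the rows, so we can and do choose the weights by a rule that ignores these signs. With $\widehat\Pi$ the resulting projector, let
\[
T_2=\|\widehat\Pi\one\|^2-\tr\widehat\Pi .
\]
We put $\{r,t\}$ in $\widehat E$ if $T_1>C_2(\sqrt{n(m^2+L)}+D)$ or $T_2>C_3\xi$.

\subsection{Sparsistency Theorem}

\begin{theorem}\label{thm:main}
Let $P$ be any VS-MRF \eqref{eq:joint} of maximum degree at most $d$. With probability at least $1-\delta$, both of the following hold.
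\begin{itemize}
\item $\widehat E\subseteq E$.
\item $\widehat E$ contains every edge whose strength satisfies
\begin{equation}\label{eq:threshold}
\tau_{rt}\ \ge\ C\min\left\{\sqrt{\frac{m^2+L}{n}}+\frac Dn,\ \ \sqrt{\frac{\xi}{n}}+\frac{m^2D^2}{\xi n}\right\}.
\end{equation}
\end{itemize}
In particular, if every edge has strength at least $\tau\in(0,1]$, then $\widehat E=E$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:samples}
n\ \ge\ C\left(\frac{m^2+\log(p/\delta)}{\tau^2}+\frac{d\,(m^2\log(2dm)+\log p)}{\tau}\right).
\end{equation}
If $\tau$ is below a positive threshold depending only on $(p,d,m,\delta)$, then $n\ge C\xi/\tau^2$ suffices.
\end{theorem}

To compare with \eqref{eq:old}, let the $s_{rt}$ and $\delta$ be bounded below by constants, and let $\theta_{\min}\le1$. By Proposition~\ref{prop:strength} and the inequality $2ab\le a^2+b^2$, it is then enough that
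\[
n\gtrsim\frac{m^2+\log p}{\theta_{\min}^2}+d^2\big(m^2\log^2(2dm)+\log p\big).
\]
Both terms improve on \eqref{eq:old}. Products of a power of $m$ with $\log p$ become sums, and $m^8$ becomes $m^2$.

This comparison has three qualifications. The signal conditions are normalized differently, and we do not claim that the assumptions of \cite{tansey15} bound $s_{rt}$ from below. Our procedure takes $d$ as an input. It also searches over all neighborhoods, whereas the sparse group lasso is a convex program.

\section{Lower Bounds}\label{sec:lower}

Call an estimator \emph{$\tau$-reliable} on a class of models if, for each model in the class,
\[
\{\{r,t\}:\tau_{rt}\ge\tau\}\subseteq\widehat E\subseteq E
\]
with probability at least $3/4$. When all edges have strength at least $\tau$, this is exact recovery.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $m\ge2$, $p\ge d^3$ and $0<\tau\le c$, and suppose that
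\begin{equation}\label{eq:lower}
n\ \le\ c\left(\frac{m\sqrt{\log p}+\log p}{\tau^2}+\frac{d\,(m^2+\log p)}{\tau}\right).
\end{equation}
Then there are minimal node families of dimension at most $m$ for which no estimator using $n$ samples is $\tau$-reliable on the VS-MRFs of degree at most $d$. If the term $d\log p/\tau$ is deleted from \eqref{eq:lower}, the same holds on the smaller class in which all edges have strength at least $\tau$.
\end{theorem}

In this range of parameters, the two theorems determine the worst-case sample complexity of reliable recovery as follows.
\begin{itemize}
\item For fixed $m$, it has order $\tau^{-2}\log p+\tau^{-1}d\log p$.
\item For any $m$ and sufficiently small $\tau$, it has order $\tau^{-2}(m\sqrt{\log p}+\log p)$, with universal constants.
\item If $\tau\ge1/d$ or $m^2\le\log p$, then \eqref{eq:samples} is optimal within a factor $C\log(2dm)$.
\end{itemize}
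The term $dm^2/\tau$ shows that deciding one edge can require as many informative samples as a whole neighborhood has parameters, even when the rest of the graph is known.

\section{Conclusion}\label{sec:conclusion}

The graph of a pairwise VS-MRF can be learned with no condition beyond bounded degree and detectable edges, and for weak edges the leading cost does not depend on the degree. Three questions remain. When $m^2\gg\log p$, our bounds leave a gap at intermediate strengths below $1/d$. The term $d\log p/\tau$ is proved necessary only when weaker edges may also be present. Finally, it would be useful to know for which subclasses the same rates are attainable in polynomial time.

\appendix

\section{Proof of Proposition \ref{prop:strength}}

The inequality in (a) follows from $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$ for $a,b\ge0$. For positivity, suppose that $\ip UW=0$ almost surely. Each $P_z$ is equivalent to $\lambda_r\otimes\lambda_t$, so Fubini's theorem and minimality at $r$ give $U(B_t(x_t)-B_t(x'_t))=0$ almost everywhere. Minimality at $t$ then gives $U=0$. Thus the continuous function $U\mapsto\E\min\{1,|\ip UW|\}$ is positive on the unit sphere, and so is its minimum.

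For (b), the Paley--Zygmund inequality gives $\Pr(|\ip UW|\ge\sigma/2)\ge9/(16K)$.

On the event in (c), the density of $P_Z$ is at least $f=\exp\{-R(1+\|B_r\|)(1+\|B_t\|)\}$. Hence
\[
s_{rt}\ge\frac12\min_{\|U\|=1}\iint\min\{1,|\ip U{W(u,u')}|\}\,f(u)f(u'),
\]
with both integrals against $\lambda_r\otimes\lambda_t$. This is positive by the argument for (a). \qed

\section{Proof of Sparsistency}\label{app:upper}

We write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure, $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $h^2\le\mathrm{TV}$ and $\|P-Q\|_1^2\le8h^2$. We also use that $h^2$ is subadditive on products and does not increase under a Markov kernel.

The first two lemmas control the preliminary fit. The third is the second-order symmetry statement, and the last two analyze the tests.

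\begin{lemma}\label{lem:list}
Fix $r$, let $S=N(r)$ and $k=\dim\Theta_S$, and let $y\ge1$. With probability at least $1-2e^{-y}$, some candidate $q^\circ$ built from $\Theta_S$ satisfies
\[
\mathrm{TV}(P,\,P_{-r}\otimes q^\circ)\le C(k\log n+y)/n,
\]
where $P_{-r}$ is the law of $X_{-r}$.
\end{lemma}

\begin{proof}
Within this proof, $\theta^*\in\Theta_S$ is the true parameter of node $r$. On $\Theta_S$, write the linear term $\ip{B_r(x)}{\eta}$ of the $i$th conditional as $\ip\theta{F_i(x)}$.

We first bound $\Gamma(\theta^*)$. Condition on the $X^{(i)}_{-r}$. Put $Y_{i0}=X_r^{(i)}$, and draw $Y_{i1},\dots,Y_{in}$ independently from the same conditional law. For $v\in\Theta_S$, let
\[
M(v)=\#\{i:\ip v{F_i(Y_{i0})}>\ip v{F_i(Y_{ij})}\text{ for all }1\le j\le n\}.
\]
By exchangeability, we may first draw the $n+1$ points of each group and then choose uniformly which of them is $Y_{i0}$. Given the points, $M(v)$ is a sum of $n$ independent indicators, each of mean at most $1/(n+1)$. So $\E e^{M(v)}\le e^2$. Moreover, $M(v)$ depends on $v$ only through the truth values of $H=n^2(n+1)$ linear inequalities. These take at most $(H+1)^k\le n^{4k}$ patterns. Hence $\E\exp(\max_vM(v))\le e^2n^{4k}$.

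Suppose that $\ell_i(\theta')>\ell_i(\theta^*)+\log(2n)$. By Markov's inequality, the ratio $p_{\theta'}/p_{\theta^*}$ is at least $2n$ at a given $Y_{ij}$, $j\ge1$, with probability at most $1/(2n)$. Therefore, given the batch, $i$ is counted in $M(\theta'-\theta^*)$ with probability at least $1/2$. It follows that $\Gamma(\theta^*)\le2\E[\max_vM(v)\mid\text{batch}]$. Jensen's and Markov's inequalities now show that, with probability at least $1-e^{-y}$,
\[
\Gamma(\bar\theta)\le\Gamma(\theta^*)\le J:=2(4k\log n+2+y).
\]
On this event, $G=\{i:|\ell_i(\bar\theta)-\ell_i(\theta^*)|\le\log(2n)\}$ omits at most $2J$ indices.

We next compress. Without any conditioning, the sets
\[
K_i=\{\theta\in\Theta_S:\ell_i(\theta)\ge\lfloor n\ell_i(\theta^*)\rfloor/n\}
\]
are independent and identically distributed, closed and convex, and contain $\theta^*$. Let $\theta_I$ be the point of least norm in $\bigcap_{i\in I}K_i$. We claim that $\theta_G=\theta_I$ for some $I\subseteq G$ with $|I|\le k$. If $\theta_G=0$, take $I=\emptyset$. Otherwise the open ball of radius $\|\theta_G\|$ about $0$ and the sets $K_i$, $i\in G$, have no common point. By Helly's theorem, at most $k+1$ of these sets already have none, and the ball must be among them. The claim follows from uniqueness of the point of least norm. Since $I\subseteq G$, the point $\theta_G$ is a candidate. It lies outside at most $2J$ of the sets $K_i$.

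We may assume $n\ge2k$, since otherwise the lemma is trivial. Let $K$ be an independent copy of $K_1$, and let $\pi(\theta)=\Pr(\theta\notin K)$. Fix $I$ with $|I|\le k$ and condition on the samples in $I$. The number of $i\notin I$ with $\theta_I\notin K_i$ is binomial with mean at least $n\pi(\theta_I)/2$. If $\pi(\theta_I)>16J/n$, the Chernoff bound shows that this number is at most $2J$ with probability at most $e^{-J}$. There are at most $(n+1)^k$ sets $I$. So, outside a further event of probability $e^{-y}$, we have $\pi(\theta_G)\le16J/n$.

Let $q^\circ$ be the density of $\theta_G$. At a fresh sample with $\theta_G\in K$, we have $q^\circ\ge e^{-1/n}p_{\theta^*}$. Thus
\[
\mathrm{TV}(P,P_{-r}\otimes q^\circ)=\E(1-q^\circ/p_{\theta^*})_+\le(1+16J)/n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:screen}
For a suitable $C_1$, the following hold with probability at least $1-\delta/2$ over the first two batches. Every non-edge is passed to the tests $T_1,T_2$. Every pair passed to these tests satisfies
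\begin{equation}\label{eq:eps}
\E\,h^2(P_Z,Q_Z)\le\varepsilon:=CD/n .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:list} at every node with $y=CL$. With probability at least $1-\delta/4$, each $r$ has a candidate $q^\circ$ that ignores all non-neighbors and has total variation error at most $\varepsilon_1=CD/n$. Condition on such a first batch.

For another candidate $q$, put $\psi=(q-q^\circ)/(q+q^\circ)$ and
\[
\Delta=\E\int\frac{(q-q^\circ)^2}{q+q^\circ}\,d\lambda_r\ \ge\ 2\,\E h^2(q,q^\circ).
\]
Under $P_{-r}\otimes q^\circ$, the function $\psi$ has mean $-\Delta/2$ and second moment at most $\Delta$. Since $|\psi|\le1$, under $P$ its mean is at most $-\Delta/2+2\varepsilon_1$ and its second moment is at most $\Delta+\varepsilon_1$. Bernstein's inequality and a union bound give, with probability at least $1-\delta/4$,
\[
T(q^\circ,q)\le-n\Delta/4+C_1D\qquad\text{for all nodes and all candidates }q,
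\]
provided $C_1$ is large enough. So $q^\circ$ survives at every node, which proves the first assertion.

A survivor $q$ satisfies $-T(q^\circ,q)=T(q,q^\circ)\le C_1D$, and hence $\Delta\le8C_1D/n$. By the triangle inequality, $h^2(P,P_{-r}\otimes q)\le\varepsilon_2:=CD/n$.

Now consider a tested pair, and let $P_z^t$ be the $X_t$-marginal of $P_z$. The bound for $q_r$ says that $\E h^2(P_Z,q_r\otimes P^t_Z)\le\varepsilon_2$. The bound for $q_t$, after marginalizing out $X_r$, gives $\E h^2(P_Z^t,q_t)\le\varepsilon_2$. The triangle inequality yields \eqref{eq:eps} with $\varepsilon=4\varepsilon_2$.
\end{proof}

From now on, condition on first two batches for which Lemma~\ref{lem:screen} holds. Fix a tested pair and abbreviate $\theta=\theta^*_{rt}$. For a measure $\mu$ on $\R^{m_rm_t}$, let $\mu^-$ be its image under $w\mapsto-w$, and let $\mu_e=(\mu+\mu^-)/2$ and $\mu_o=(\mu-\mu^-)/2$.

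Let $\mu$ be the law of $W_i$, and let $\rho=d\mu_o/d\mu_e$. This is an odd function with values in $[-1,1]$. We may therefore represent
\begin{equation}\label{eq:signs}
W_i=\sigma_iw_i,\qquad w_i\sim\mu_e,\qquad \sigma_i\in\{\pm1\},\qquad\E[\sigma_i\mid w_i]=\rho(w_i),
\end{equation}
with the pairs $(w_i,\sigma_i)$ independent.

\begin{lemma}\label{lem:symmetry}
There is a function $g$ with values in $[1/4,1]$ such that, for $\rho^0(w)=g(w)\tanh(\ip\theta w/2)$ and $w\sim\mu_e$,
\[
\E|\rho-\rho^0|\le23\varepsilon,\qquad
\E\rho^2\le8\varepsilon,\qquad
\E\min\{1,|\ip\theta w|\}\ge\tau_{rt}/2-4\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\nu$ and $\nu'$ be the laws of $W(u,u')$ when $(u,u')$ is drawn from $P_Z\otimes P_Z$ and from $Q_Z\otimes Q_Z$, respectively. Exchanging $x_t$ and $x_t'$ changes the sign of $W$. This exchange preserves $Q_z\otimes Q_z$, because $Q_z$ is a product. By \eqref{eq:joint}, it multiplies the density of $P_z\otimes P_z$ by $e^{-\ip\theta W}$. Thus $\nu'$ is symmetric, $d\nu^-=e^{-\ip\theta w}d\nu$, and
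\begin{equation}\label{eq:tanh}
d\nu_o=\tanh(\ip\theta w/2)\,d\nu_e .
\end{equation}

Since $W(u,u')=W(u',u)$, the signed measure $\nu-2\mu+\nu'$ is the image under $W$ of $\E[(P_Z-Q_Z)\otimes(P_Z-Q_Z)]$. Consequently
\begin{equation}\label{eq:second}
\Big\|\mu-\frac{\nu+\nu'}2\Big\|_1\le\frac12\E\|P_Z-Q_Z\|_1^2\le4\varepsilon .
\end{equation}
Put $\bar\mu=(\nu_e+\nu')/2$. Taking even and odd parts gives $\|\mu_e-\bar\mu\|_1\le4\varepsilon$ and $\|\mu_o-\nu_o/2\|_1\le4\varepsilon$. The first of these and \eqref{eq:tau} prove the third assertion.

Write $d\nu_e=2g_0\,d\bar\mu$, so that $d\nu'=2(1-g_0)\,d\bar\mu$ with $0\le g_0\le1$. A random sign flip maps $\nu$ to $\nu_e$ and fixes $\nu'$. Hence
\[
\int\big(\sqrt{g_0}-\sqrt{1-g_0}\big)^2d\bar\mu=h^2(\nu_e,\nu')\le h^2(\nu,\nu')\le2\varepsilon,
\]
which gives $\bar\mu(g_0<1/4)\le15\varepsilon$. Take $g=\max\{g_0,1/4\}$. By \eqref{eq:tanh}, the measures $\nu_o/2$ and $\rho^0\bar\mu$ agree on $\{g_0\ge1/4\}$. Therefore
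\[
\E|\rho-\rho^0|=\|\mu_o-\rho^0\mu_e\|_1\le\|\mu_o-\nu_o/2\|_1+\bar\mu(g_0<1/4)+\|\bar\mu-\mu_e\|_1\le23\varepsilon .
\]

Finally, $h^2(\mu,\nu')\le\varepsilon$ and $\nu'$ is symmetric, so
\[
\tfrac12\E\rho^2\le1-\E\sqrt{1-\rho^2}=h^2(\mu,\mu^-)\le4\varepsilon.\qedhere
\]
\end{proof}

By concavity of $\tanh$ on $[0,\infty)$ and the inequality $\tanh(1/2)>4/9$,
\begin{equation}\label{eq:aligned}
\rho^0(w)\sign\ip\theta w\ \ge\ \tfrac19\min\{1,|\ip\theta w|\}.
\end{equation}
In the next two lemmas, ``with high probability'' means with probability at least $1-\delta/(2p^2)$. Since $p/\delta\ge4$, any fixed number of failure probabilities $e^{-CL}$ fit within this allowance when $C$ is large.

\begin{lemma}\label{lem:test1}
For a suitable $C_2$, with high probability, $T_1$ does not exceed its threshold if $\theta=0$, and exceeds it if $\tau_{rt}\ge C(\sqrt{(m^2+L)/n}+D/n)$.
\end{lemma}

\begin{proof}
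For a class of sets of VC dimension $k$, the expected maximal deviation of empirical from true probabilities is at most $C\sqrt{k/n}$ \cite[Section 8.3]{vershynin18}. Apply this to halfspaces, together with the bounded differences inequality. With high probability,
\[
\Big|T_1-n\sup_U\E\big[\rho(w)\sign\ip Uw\big]\Big|\le C\sqrt{n(m^2+L)} .
\]
If $\theta=0$, then $\rho^0=0$ and the supremum is at most $23\varepsilon$. This fixes $C_2$. In general, take $U=\theta$. By \eqref{eq:aligned} and Lemma~\ref{lem:symmetry}, the supremum is at least $\tau_{rt}/18-24\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:test2}
For suitable $C_3$ and $c_0$, with high probability, $T_2\le C_3\xi$ if $\theta=0$, and $T_2>C_3\xi$ if $\tau_{rt}\ge C(\sqrt{\xi/n}+m^2D^2/(\xi n))$.
\end{lemma}

\begin{proof}
Take $c_0\le1/2$, so that $\beta\le1$. The constants in \eqref{eq:vectors} and \eqref{eq:T2} below do not depend on $c_0$. We write $\rho$ and $\rho^0$ also for the vectors of their values at $w_1,\dots,w_n$.

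In the representation \eqref{eq:signs}, the weights $v_i$ depend only on $(w_i)_i$. Let $\Pi$ project onto the column space of the matrix with rows $v_iw_i$, and let $\Pi'$ be $\Pi$ with its diagonal set to zero. Then $\Pi_{ii}\le\beta$ and $T_2=\sigma^\top\Pi'\sigma$.

By Lemma~\ref{lem:symmetry} and Bernstein's inequality, both $\|\rho-\rho^0\|_1$ and $\|\rho\|^2$ are at most $CD$ with high probability. Each column of $\Pi$ has norm at most $\sqrt\beta$, so
\begin{equation}\label{eq:vectors}
\|\Pi(\rho-\rho^0)\|\le C\sqrt\beta D\le C\sqrt\xi,\qquad \beta\|\rho\|^2\le C\xi .
\end{equation}

Given $(w_i)_i$, the vector $\zeta=\sigma-\rho$ has independent centered coordinates bounded by $2$, and
\[
T_2=\|\Pi\rho\|^2-\sum_i\Pi_{ii}\rho_i^2+2\ip{\Pi'\rho}\zeta+\zeta^\top\Pi'\zeta .
\]
By Hoeffding's inequality, the third term is at most $C\sqrt L(\|\Pi\rho\|+\beta\|\rho\|)$ in absolute value, with high probability. For a matrix $M$ with zero diagonal, the Hanson--Wright inequality \cite{rv13} gives $|\zeta^\top M\zeta|\le C(\|M\|\sqrt y+\|M\|_{\rm op}\,y)$ with probability at least $1-2e^{-y}$. Here $\|\Pi'\|\le m$ and $\|\Pi'\|_{\rm op}\le1$. Thus, with high probability,
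\begin{equation}\label{eq:T2}
\big|T_2-\|\Pi\rho\|^2\big|\le\tfrac12\|\Pi\rho\|^2+C\xi .
\end{equation}
If $\theta=0$, then \eqref{eq:vectors} and \eqref{eq:T2} give $T_2\le C_3\xi$. This fixes $C_3$.

Now assume the lower bound on $\tau_{rt}$, with a constant that is large in terms of $c_0$. Since $\xi\le2D$, it implies $n\tau_{rt}\ge CD$ and $n\tau_{rt}\ge8m^2/\beta$. By Lemma~\ref{lem:symmetry} and the Chernoff bound, $\sum_i\min\{1,|\ip\theta{w_i}|\}\ge n\tau_{rt}/4$ with high probability. Let $a_i=v_i\ip\theta{w_i}$. At most $m^2/\beta$ weights differ from $1$, so
\[
\|a\|\ge n^{-1/2}\|a\|_1\ge n^{-1/2}\big(n\tau_{rt}/4-m^2/\beta\big)\ge\sqrt n\,\tau_{rt}/8 .
\]
The vector $a$ lies in the range of $\Pi$, which gives $\|a\|_\infty\le\sqrt\beta\|a\|$. Using \eqref{eq:aligned} and $0\le v_i\le1$, we obtain
\[
\|\Pi\rho^0\|\ge\frac{\ip a{\rho^0}}{\|a\|}
\ge\frac{\sum_i|a_i|\min\{1,|a_i|\}}{9\|a\|}
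\ge\frac19\min\{\|a\|,\beta^{-1/2}\}.
\]
We have $\beta^{-1}\ge\xi/(4c_0)$. By choosing $c_0$ small and then the constant in the hypothesis large, we make $\|\Pi\rho^0\|$ exceed any prescribed multiple of $\sqrt\xi$. Then \eqref{eq:vectors} and \eqref{eq:T2} give $T_2>C_3\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:screen} holds, and those of Lemmas~\ref{lem:test1} and~\ref{lem:test2} hold for all tested pairs. Every non-edge is then tested and exceeds neither threshold. An edge satisfying \eqref{eq:threshold} is either reported before testing or exceeds one of the thresholds.

For \eqref{eq:samples}, only the requirement $n\ge Cdm^2(\log n)/\tau$ needs comment. It holds once $n\ge C'(dm^2/\tau)\log(2dm/\tau)$. Since $\log(1/\tau)\le\log d+1/(d\tau)$, the last expression is at most a constant times $dm^2\log(2dm)/\tau+m^2/\tau^2$.

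For the last assertion, note that $D$ grows only logarithmically in $n$. So $m^2D^2/(\xi n)\le\sqrt{\xi/n}$ for all $n$ beyond some $n_0(p,d,m,\delta)$. If $\tau$ is small enough, then $n\ge C\xi/\tau^2$ implies $n\ge n_0$, and \eqref{eq:threshold} holds.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

It suffices to treat the terms of \eqref{eq:lower} separately. In each case we give two mixtures of $n$-sample laws on which a reliable estimator must answer differently, and we show that their total variation distance is less than $1/2$. A $\chi^2$ divergence less than $1$ suffices for this.

The first two cases use the second moment method \cite{ingster03} and two Gaussian facts. Let two jointly Gaussian standard normal vectors have cross-covariance $R$, with $\|R\|_{\rm op}<1$, and let $\mathcal L_R$ be their density relative to the independent law. First, Mehler's formula gives, under independence,
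\begin{equation}\label{eq:mehler}
\E\,\mathcal L_R\mathcal L_{R'}=\det(I-R^\top R')^{-1}.
\end{equation}
Second, if the two vectors form an isolated edge and $\|R\|\le1/2$, its strength is at least $c\|R\|$. Indeed, the interaction matrix is $R(I-R^\top R)^{-1}$. For unit $U$, conditioning on the second vector gives $\E\ip UW^2\ge4(1-\|R\|_{\rm op}^2)\ge1$. So Proposition~\ref{prop:strength}(b) applies, with $K=81$ by Gaussian hypercontractivity. Below, $b=C\tau\le1/4$ for a large constant $C$.

\paragraph{The terms in $\tau^{-2}$.}
Under the first hypothesis, all nodes are independent $N(0,I_m)$ vectors. Under the second, one of $\lfloor p/2\rfloor$ disjoint pairs is chosen uniformly and given a random cross-covariance $R$ with $\|R\|=b$. This edge has strength at least $\tau$. With $R'$ an independent copy of $R$, \eqref{eq:mehler} gives
\[
\chi^2=\frac{\E\det(I-R^\top R')^{-n}-1}{\lfloor p/2\rfloor}.
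\]
For $R=be_1e_1^\top$ the expectation is at most $e^{2nb^2}$. So $\chi^2<1$ if $nb^2\le c\log p$.

Next take $R=bO/\sqrt m$, with $O$ a Haar orthogonal matrix, and put $\gamma=nb^2/m$. We have $-\log\det(I-M)\le\tr M+\|M\|^2$ whenever $\|M\|_{\rm op}\le1/2$. Hence the expectation is at most $e^{\gamma b^2}\E e^{\gamma\tr O}$. The odd moments of $\tr O$ vanish. Its $2j$th moment is the dimension of the space of orthogonally invariant tensors of order $2j$. This space is spanned by pairings, so the moment is at most $(2j-1)!!$. Thus $\E e^{\gamma\tr O}\le e^{\gamma^2/2}$, and $\chi^2<1$ if $\gamma\le c\sqrt{\log p}$.

\paragraph{The term $d\log p/\tau$.}
This is the hidden-confounder argument of \cite{ren15,caiguo17}. All nodes are scalar Gaussians with statistics $(x,x^2)$. Fix $r,t$, put $s=d-1$, and let $Z\sim N(0,I_{p-2})$ collect the other nodes.

Under the first hypothesis, choose a uniform set $S$ of $s$ of these nodes. Let $X_r$ and $X_t$ each equal $\sqrt{b/s}\sum_{v\in S}Z_v$ plus its own independent standard normal noise. The graph has degree $d$ and does not contain $\{r,t\}$. Under the second hypothesis, $(X_r,X_t)$ has the same marginal law but is independent of $Z$. Its correlation is $b/(1+b)$, so $\tau_{rt}\ge\tau$.

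Under both hypotheses, $X_r-X_t$ is $N(0,2)$ and independent of $(X_r+X_t,Z)$. Given $S$, the standardized sum has cross-covariance $\sqrt{2b/(s(1+2b))}\,\one_S$ with $Z$. Put $\gamma=4nb/s$, and let $S'$ be an independent copy of $S$. By \eqref{eq:mehler} and Hoeffding's comparison of sampling with and without replacement,
\[
1+\chi^2\le\E\,e^{\gamma|S\cap S'|}\le\exp\Big\{\frac{s^2(e^\gamma-1)}{p-2}\Big\}.
\]
Since $s^2/(p-2)\le p^{-1/3}$, we get $\chi^2<1$ when $\gamma\le c\log p$.

\paragraph{The term $dm^2/\tau$.}
For $m\le4$ this follows from the previous case, so let $m\ge5$. Put
\[
k=\lfloor(m-2)/2\rfloor,\qquad J=\lfloor((d-1)k^2+k)/2\rfloor\ge cdm^2,\qquad\alpha=C\tau\le1/2,
\]
and suppose that $n\le J/(10\alpha)$. Let $H\ge\max\{10n^2,dm^2\}$ be an integer. We first describe a regression with $J$ nuisance parameters, and then realize it as a limit of VS-MRFs.

\emph{The regression.}
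Let $\omega=0$ with probability $1-\alpha$, and let $\omega$ be uniform on $\{1,\dots,H\}$ otherwise. Let $z$ be an independent uniform sign. For $\iota\in\{0,1\}$ and a polynomial $f$ of degree at most $J$ with $f(0)=0$, let
\[
y\mid\omega,z\ \sim\ N\big(f(\omega)+\iota z\one\{\omega\ne0\},\,1\big).
\]
Give the coefficients of $f$ the uniform prior on $[-R,R]^J$.

With probability at least $1-n\alpha/J-n^2/H\ge0.8$, the nonzero $\omega_i$ are distinct and number at most $J$. In that case, some polynomial $\varphi$ of degree at most $J$ has $\varphi(0)=0$ and $\varphi(\omega_i)=z_i$ whenever $\omega_i\ne0$. Given $(\omega_i,z_i)_i$, the responses then have the same law under $(f,1)$ as under $(f+\varphi,0)$. Only finitely many polynomials $\varphi$ are needed. So, for large $R$, each of these shifts moves the prior by at most $0.1$ in total variation. The mixtures for $\iota=0$ and $\iota=1$ are therefore within distance $0.3$.

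Apart from terms that involve neither $f$ nor $\iota$, the log density of $(\omega,z,y)$ is
\begin{equation}\label{eq:energy}
yf(\omega)-\tfrac12f(\omega)^2-\iota zf(\omega)+\iota yz\one\{\omega\ne0\}-\tfrac\iota2\one\{\omega\ne0\}.
\end{equation}

\emph{The node families.}
Use nodes $r,t$ and a set $S$ of $d-1$ further nodes. All remaining nodes are independent standard normals. Each of the $d+1$ nodes $v$ carries coordinates $\omega_v\in\{0,\dots,H\}$ and $e_v\in\R$. Node $r$ also carries $y$, and node $t$ also carries $z$. The statistics are
\begin{align*}
r:&\quad e_r,\ \ y,\ \ \omega_r^a,\ \ y\omega_r^a\quad(1\le a\le k),\\
t:&\quad e_t,\ \ \omega_t,\ \ \one\{\omega_t\ne0\},\ \ z\one\{\omega_t\ne0\},\ \ z\omega_t^a\quad(1\le a\le k),\\
v\in S:&\quad e_v,\ \ \omega_v,\ \ \omega_v^{kl}\quad(l\in I_v).
\end{align*}
Here the sets $I_v$ partition $\{1,\dots,(d-1)k\}$ into blocks of size $k$, and a repeated statistic is listed once. These families are minimal and have dimension at most $\max\{2k+2,k+4\}\le m$.

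\emph{The joint law.}
Every exponent from $1$ to $2J$ has the form $a+kl$ with $1\le a\le k$ and $0\le l\le(d-1)k$. In the first two terms of \eqref{eq:energy}, replace $\omega^{a+kl}$ by $\omega_r^a\omega_v^{kl}$, where $l\in I_v$; the second factor is absent if $l=0$. In the third term use $\omega_t^a\omega_v^{kl}$, and in the last two terms use $\omega_t$. The result is a sum of node and edge terms of the form \eqref{eq:joint}. Its only term joining $r$ and $t$ is $\iota yz\one\{\omega_t\ne0\}$.

Add $-M(\omega_v-\omega_{v'})^2$ for every pair of the $d+1$ nodes other than $\{r,t\}$. Add also $-\frac12e^\top\Omega e$, where
\[
\Omega=I+\one_{S\cup\{r\}}\one_{S\cup\{r\}}^\top+\one_{S\cup\{t\}}\one_{S\cup\{t\}}^\top .
\]
The one-node squares arising here, the factor $e^{-y^2/2}$, and the law of $\omega$ (placed at $r$) go into the base measures. These do not depend on $(f,\iota)$.

The resulting density is integrable, because $(y,e)$ is Gaussian given the finitely valued coordinates. It defines a VS-MRF of degree $d$ in which $\{r,t\}$ is an edge exactly when $\iota=1$. As $M\to\infty$, it converges in total variation to the regression law, with all $\omega_v$ equal and with $e$ independent of the other coordinates. The convergence is uniform over the compact range of $f$. For large $M$, the two $n$-sample mixtures are thus within distance $0.4$.

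\emph{The strengths.}
Consider an edge $\{v,v'\}\ne\{r,t\}$. The variable $\ip{\theta^*_{vv'}}W$ is the sum of $\Lambda=-\Omega_{vv'}(e_v-e_v')(e_{v'}-e'_{v'})$ and a term independent of $\Lambda$. By the triangle inequality, the strength is at least $\frac12\E\min\{1,|\Lambda-\Lambda'|\}$, where $\Lambda'$ is an independent copy of $\Lambda$. The law of $\Lambda$ is nondegenerate and is determined by a $2\times2$ block of $\Omega$, for which there are only two possibilities up to order. So this strength is at least a universal constant, and hence at least $\tau$.

For $\{r,t\}$ with $\iota=1$, we have
\[
\ip{\theta^*_{rt}}W=(y-y')\big(z\one\{\omega_t\ne0\}-z'\one\{\omega'_t\ne0\}\big),
\]
which does not involve $M$. In the limit law, $Z$ determines $\omega$. Given $\omega\ne0$, the law of this variable is fixed and nondegenerate. The limiting strength is therefore $c\alpha$. The law of $(Z,u,u')$ is continuous in total variation as a function of the law of $X$. Hence $\tau_{rt}\ge c\alpha/2\ge\tau$ for large $M$.

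All edges have strength at least $\tau$ in this construction and in the one for the terms in $\tau^{-2}$. This proves the last assertion of the theorem as well. \qed

\end{document}
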